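\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\ball}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Sharp convergence conditions for Laplace importance sampling\\
with randomized lattice rules in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplace importance sampling (LapIS) is often combined with randomized quasi-Monte
Carlo points to compute likelihoods. We determine how accurate it can be when the
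dimension $d$ grows. The integrands are $e^{-nv}$, where $n$ plays the role of a
sample size, and $v$ has dimension-free derivative bounds near its minimizer and
grows at least linearly. No variable is assumed to matter more than another. Errors
are root mean square errors, in the worst case over this class. Fix an integer
$q\ge0$ and $\delta>0$. For $n\ge Cd^{2+\delta}$ and $Cd^{3q}\le N\le cd^{3q+3}$,
the smallest error of LapIS with any randomized $N$-point quadrature rule has exact
order $(d^2/n)^{q+1}N^{-1/2}$. For $q\ge1$ this is attained by a randomly rotated,
extrapolated lattice rule with signed weights of size $O(1/N)$. For $r>1/2$, we show
that an error $O(N^{-r})$, uniformly in $d$, $n$ and polynomially bounded $N$, is
achievable if and only if $n\gtrsim d^{3r+1/2}$. This condition is necessary even
for adaptive nonlinear algorithms. For $1/2<r<1$, the condition $n\gtrsim d^{6r-1}$
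suffices for the usual equal-weight randomly shifted lattice rule, provided that the
coordinates are randomly permuted and samples outside a large ball are discarded.
\end{abstract}

\section{Introduction}
Monte Carlo (MC) integration with $N$ points has a root mean square error (RMSE) of
order $N^{-1/2}$ in every dimension. Randomized quasi-Monte Carlo (RQMC) rules, such
as randomly shifted lattice rules, come close to $N^{-1}$ for smooth integrands.
Their error bounds are usually independent of the dimension $d$ only when the
variables have decreasing importance \cite{DKS,NK,POH}. Likelihood integrals need
not have such an ordering, and they are sharply peaked. Laplace importance sampling
(LapIS) deals with the peak by sampling from the normal density that matches the
mode and curvature of the integrand. Kuo et al.\ \cite{KDSWW} combined it with
lattice rules for generalized linear mixed models.

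The conditions under which this combination beats MC have been studied in fixed
dimension. He, Zheng and Wang \cite{HZW} treated scrambled nets. Zheng, Wang and Wang
\cite{ZWW} gave a sufficient eigenvalue condition for lattice rules, and observed
that it tends to fail when $d$ is large. Schillings, Sprungk and Wacker \cite{SSW}
and He, Wang and Wang \cite{HWW} obtained bounds that are robust as the sample size
$n$ increases, again for fixed $d$. For growing $d$, Tang \cite{Tang} proved
consistency of MC and QMC without the Laplace transformation, with polynomial budgets
and $d=o(\log n/\log\log n)$. Katsevich \cite{Kat} showed that the Laplace expansion
is valid for $d^2\ll n$, and Katsevich and Katsevich \cite{KK} extended the expansion
of the logarithm to nearly $d\ll n$. These works leave open whether RQMC keeps its
advantage when $d$ grows like a power of $n$.

We answer this question for integrands $e^{-nv}$ in which $v$ has dimension-free
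derivative bounds near its minimizer and at least linear growth. Errors are taken in
the worst case over this class, which is invariant under rotations.
\begin{itemize}
\item \emph{The optimal error} (Theorem~\ref{thm:sharp}). Let $n\ge Cd^{2+\delta}$
and $Cd^{3q}\le N\le cd^{3q+3}$, with $q$ and $\delta>0$ fixed. The smallest RMSE of
LapIS over all randomized quadrature rules has exact order
\[
(d^2/n)^{q+1}N^{-1/2}.
\]
Thus no point set improves on the order of antithetic MC while $N\le cd^3$. After
that, a factor $d^2/n$ is gained each time $N$ is multiplied by $d^3$. The rules
that attain this gain are built from lattices and have signed weights.
\item \emph{The convergence condition} (Theorem~\ref{thm:iff}). For $r>1/2$, the
error can be made $O(N^{-r})$, uniformly in $d$, $n$ and polynomially bounded $N$, if
and only if
\[
n\gtrsim d^{3r+1/2}.
\]
The rate $N^{-1}$ therefore corresponds to $n\gtrsim d^{7/2}$. Above the threshold
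the ordinary Laplace proposal suffices. Below it no algorithm succeeds, adaptive or
not.
\item \emph{Equal weights} (Theorem~\ref{thm:cbc}). For $1/2<r<1$ and polynomially
bounded prime $N$, a randomly shifted lattice rule with randomly permuted coordinates
and truncated integrand has this rate when $n\gtrsim d^{6r-1}$. With a skewness
correction of the proposal, $n\gtrsim d^{3r+1/2}$ is enough.
\end{itemize}

The upper bound needs a rule of polynomial degree $2b$ with only $O(d^b)$ nodes.
Signed rules of this size are known \cite{HN,Dillon}. We need in addition that the
weights are small and that the variance stays at the MC level in higher degrees. Our
construction combines the sets of Bose and Chowla \cite{BC}, Richardson
extrapolation, and the random rotations of Genz and Monahan \cite{GM}. The use of
sums of variables with limited independence follows Kuperberg \cite{Kup}. The lower
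bound for quadrature rules applies an inequality of Vyb\'\i ral \cite{Vyb}, used for
deterministic rules in \cite{HKNV}, to products of likelihood ratios. The lower bound
for general algorithms uses Le Cam's two-prior method. Ge, Lee and Lu \cite{GLL}
proved an earlier query lower bound for normalizing constants, in a class without a
concentration parameter.

Section~\ref{sec:pre} reviews RQMC and LapIS and defines the class of integrands.
Section~\ref{sec:main} constructs the estimators and proves the three theorems.
Section~\ref{sec:ex} treats the two models of \cite{ZWW}, and Section~\ref{sec:con}
concludes. An expansion of the likelihood ratio is proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Monte Carlo and quasi-Monte Carlo rules}
Let $X$ be standard normal in $\R^d$. Write $I(g)=\E g(X)$ and
$\|g\|_p=(\E|g(X)|^p)^{1/p}$. A \emph{quadrature rule} with $N$ nodes has the form
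\[
Qg=\sum_{k=1}^N w_kg(x_k).
\]
The nodes and the real weights may have any joint distribution that does not depend
on the integrand. Zero weights are allowed. This covers MC, antithetic MC, scrambled
nets and lattice rules.

The randomly shifted lattice rule with generating vector $z\in\mathbb Z^d$ has
$w_k=1/N$ and $x_k=\Phi^{-1}(\{kz/N+\tau\})$. Here $\tau$ is uniform on $[0,1)^d$,
and the normal quantile function $\Phi^{-1}$ acts componentwise. Let $\hat g(h)$ be
the Fourier coefficients of $g\circ\Phi^{-1}$, and let $L_z$ be the set of nonzero
$h\in\mathbb Z^d$ with $h\cdot z\equiv0\pmod N$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\E|Qg-I(g)|^2=\sum_{h\in L_z}|\hat g(h)|^2 .
\end{equation}
We use the standard bound for the component-by-component (CBC) construction.

\begin{lemma}[\cite{Kuo03,DKS}]\label{lem:cbc}
Let $N$ be prime, $\alpha>1/2$ and $\gamma>0$. The CBC algorithm for the left side
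below yields a vector $z$ such that, for all $\lambda\in(1/(2\alpha),1]$,
\[
\sum_{h\in L_z}\ \prod_{j:h_j\ne0}\frac{\gamma}{|h_j|^{2\alpha}}
\le\left(\frac{(1+2\zeta(2\alpha\lambda)\gamma^\lambda)^d}{N-1}\right)^{1/\lambda}.
\]
\end{lemma}

\subsection{Laplace importance sampling}
Consider $\int_{\R^d}e^{F(\omega)}d\omega$. Let $\omega_\star$ maximize $F$, put
$\Sigma_\star=(-\nabla^2F(\omega_\star))^{-1}$, and choose any $L$ with
$LL^T=\Sigma_\star$. The standardized potential
\begin{equation}\label{eq:V}
V(x)=F(\omega_\star)-F(\omega_\star+Lx)
\end{equation}
satisfies $V(0)=0$, $\nabla V(0)=0$ and $\nabla^2V(0)=I_d$. The integral equals its
Laplace approximation $(2\pi)^{d/2}|\det L|e^{F(\omega_\star)}$ times
\[
Z(V)=(2\pi)^{-d/2}\int_{\R^d}e^{-V(x)}dx=I(f_V),\qquad f_V(x)=e^{|x|^2/2-V(x)} .
\]
The LapIS estimator of $Z(V)$ is $Qf_V$. Using another fixed proposal in the variable
$x$, such as a $t$ distribution, only changes the nodes and weights. Our lower bounds
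therefore cover such proposals as well.

\subsection{The class of integrands}
Fix $a\in(0,1/4]$ and positive numbers $M_3,M_4,\dots$. For a symmetric tensor $T$,
put $\|T\|=\max_{|u|=1}|T[u,\dots,u]|$. For real $n\ge1$, let $\V(d,n)$ be the set of
continuous functions $V$ on $\R^d$ that satisfy the following two assumptions.

\begin{assumption}[Local smoothness]\label{as:smooth}
$V$ is smooth for $|x|\le\sqrt n$, with $V(0)=0$, $\nabla V(0)=0$,
$\nabla^2V(0)=I_d$, and
\[
\|\nabla^kV(x)\|\le M_kn^{1-k/2}\qquad(k\ge3,\ |x|\le\sqrt n).
\]
\end{assumption}

\begin{assumption}[Growth]\label{as:growth}
$V(x)\ge a\min(|x|^2,\sqrt n\,|x|)$ for all $x$.
\end{assumption}

Equivalently, $V(x)=nv(x/\sqrt n)$, where the derivatives of $v$ on the unit ball and
its growth are controlled independently of $d$. This is the scaling of \cite{KK}. The
class does not depend on the choice of $L$, and it shrinks as $n$ increases. The
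error of a rule is
\[
e(Q)=\sup_{V\in\V(d,n)}\big(\E|Qf_V-Z(V)|^2\big)^{1/2}.
\]
An \emph{algorithm with $N$ queries} is more general. It asks for $N$ values or
directional derivatives of $V$, of any order. It may choose them adaptively and at
random, and it may process the answers in any way. Its error is defined in the same
manner.

The constants $c,C>0$ may depend on $a$, on $(M_k)$ and on fixed parameters such as
$q,r,\delta,B$. They never depend on $d,n,N$ or $V$. In hypotheses, $C$ is
sufficiently large and $c$ is sufficiently small. We write
\[
\eta=d^2/n,\qquad \eps=\sqrt{d/n},\qquad \Lambda=\log n,\qquad
\ball=\{x:|x|\le\Lambda\sqrt d\},
\]
and mostly assume that, for a fixed $\delta>0$,
\begin{equation}\label{eq:regime}
n\ge Cd^{2+\delta}.
\end{equation}
Then $n$ is large, $1/n\le\eta\le n^{-\delta/(2+\delta)}$ and $\eps\le n^{-1/4}$. In
particular, $\ball$ lies inside the ball of Assumption~\ref{as:smooth}. A quantity is
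called \emph{negligible} if it is $O(n^{-A})$ for every $A$. An example is
\begin{equation}\label{eq:tail}
\PP(X\notin\ball)\le\exp(-(\Lambda-1)^2d/2).
\end{equation}
The standard Gaussian inequalities used below can be found in \cite{BLM,Janson}.

\section{Main results}\label{sec:main}

\subsection{Estimators}
We first describe the integrands to which the rules are applied. Let
$T(x)=\nabla^3V(0)[x,x,x]/6$, and put
\[
\psi_0(x)=x,\qquad \psi_1(x)=x-\tfrac13\nabla(T+\Delta T)(x).
\]
For $m\in\{0,1\}$, define
\[
f_m(x)=\mathbf 1_\ball(x)\,e^{|x|^2/2-V(\psi_m(x))}\det D\psi_m(x).
\]
Thus $f_0$ is the LapIS integrand $f_V$, with samples outside $\ball$ discarded.
Applying a rule to $f_0$ is the same as applying another rule to $f_V$. The map
$\psi_1$ removes the skewness to first order, in the spirit of the polynomial changes
of variables in \cite{KK}. It is used only in Section~\ref{sec:equal}.

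\begin{lemma}\label{lem:exp}
Fix $A>0$ and $m\in\{0,1\}$, and assume \eqref{eq:regime}. There is a constant
$J\ge2$ such that, for every $V\in\V(d,n)$,
\[
f_m=Z_0\sum_{l=0}^J\frac{(-H)^l}{l!}+g,\qquad H=\sum_{j=m+1}^JH_j,\qquad
\|g\|_2+|I(f_m)-Z(V)|\le Cn^{-A}.
\]
Here $Z_0=1+O(\eta)$ is a number. Each $H_j$ is a polynomial of degree at most $j+2$
with the parity of $j$, and $\|H_j\|_p\le C_p\sqrt d\,\eps^j$ for $p<\infty$. If
$m=0$ and $V(x)-|x|^2/2$ is a cubic form on $\ball$, then $Z_0=1$ and $H$ is that
form.
\end{lemma}

The proof is in the Appendix. Apart from $g$ and a constant, $f_m$ is thus a bounded
linear combination of boundedly many \emph{terms} $H_{j_1}\cdots H_{j_l}$. Call
$j=j_1+\dots+j_l$ the \emph{order} of such a term. Since $l\le j$, H\"older's
inequality shows that
\begin{equation}\label{eq:terms}
\text{a term of order $j$ has degree at most $3j$, the parity of $j$, and norm }
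\|\cdot\|_2\le C\eta^{j/2}.
\end{equation}
It follows that $Z(V)=1+O(\eta)$. Under \eqref{eq:regime}, absolute and relative
errors are therefore comparable.

We next construct the \emph{extrapolated lattice rule}. It depends on two fixed
integers $b\ge2$ and $K\ge1$.

\medskip\noindent\emph{The lattice.} Take a prime $p\in[bd,2bd]$. By the theorem of
Bose and Chowla \cite{BC}, there are integers $y_1,\dots,y_{bd}\in[1,p^b]$ such that
different multisets of $b$ of them have different sums. Put
\[
z_j=3bp^b+y_j,\qquad N_0=12b^2p^b,\qquad u_k=\{kz/N_0\}\in[0,1)^{bd}\quad(1\le k\le N_0).
\]
Let $h\in\mathbb Z^{bd}$ with $0<\sum|h_j|\le2b$. If $\sum h_j\ne0$, then
$|h\cdot z|\ge3bp^b-2bp^b>0$. If $\sum h_j=0$, the positive and negative parts of $h$
describe different multisets of the same size, which is at most $b$. Padding both to
size $b$ shows that $h\cdot z=h\cdot y\ne0$. Also $|h\cdot z|<N_0$. Hence the lattice
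integrates $e^{2\pi ih\cdot u}$ exactly whenever $\sum|h_j|\le2b$.

\medskip\noindent\emph{Extrapolation.} Index the coordinates of $u\in[0,1)^{bd}$ by
pairs $(i,j)$ with $i\le d$ and $j\le b$. For $\nu=1,\dots,b$, define
$Y_\nu(u)\in\R^d$ and $c_\nu\in\R$ by
\[
Y_\nu(u)_i=\sqrt{2/\nu}\,\sum_{j=1}^\nu\cos(2\pi u_{ij}),\qquad
c_\nu=\prod_{\substack{1\le\nu'\le b\\ \nu'\ne\nu}}\frac{\nu}{\nu-\nu'} .
\]
For uniform $u$, the components of $Y_\nu$ are independent, symmetric, of variance
one, and bounded by $\sqrt{2b}$. Their cumulant of order $2k$ is a constant times
$\nu^{1-k}$. So if $P$ is a polynomial of degree at most $2b$, then $\E P(Y_\nu)$ is
a polynomial in $1/\nu$ of degree less than $b$, with constant term $I(P)$. The
$c_\nu$ are the Lagrange weights that extract this term. Moreover, the lattice
integrates $P\circ Y_\nu$ exactly. Therefore
\begin{equation}\label{eq:exact}
\frac1{N_0}\sum_{k=1}^{N_0}P(Y_\nu(u_k))=\E P(Y_\nu),\qquad
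\sum_{\nu=1}^bc_\nu\,\E P(Y_\nu)=I(P).
\end{equation}

\medskip\noindent\emph{Directions.} For each nonzero $Y=Y_\nu(u_k)$, take the two
unit vectors $\pm Y/|Y|$, each with weight
\[
\frac{c_\nu|Y|^{2b}}{2N_0\,\E|X|^{2b}} .
\]
Enumerate these vectors and weights as $(\theta_k,\lambda_k)$. Since $|Y|^2\le2bd$
and $\E|X|^{2b}\ge d^b$, we have $|\lambda_k|\le C/N_0$ and $\sum|\lambda_k|\le C$.

\medskip\noindent\emph{Radii and randomization.} Let $\tau$ be uniform on $[0,1]$, and
put $\rho_i=\sqrt d+i+\tau$ for $0\le i\le K$. Let $\ell_i$ be the Lagrange basis
polynomials for these nodes, and put $\beta_i=I(\ell_i(|\cdot|))$. The nodes have
unit spacing and each moment of $|X|-\sqrt d$ is bounded, so $|\beta_i|\le C$. With
an independent Haar distributed orthogonal matrix $O$, set
\begin{equation}\label{eq:rule}
Q^{b,K}g=\sum_{i=0}^K\sum_k\beta_i\lambda_k\,g(\rho_iO\theta_k).
\end{equation}

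\begin{lemma}\label{lem:rule}
The rule \eqref{eq:rule} has at most $Cd^b$ nodes, with weights of modulus at most
$Cd^{-b}$.
\begin{enumerate}
\item[(a)] Let $P$ be a polynomial of degree at most $K$. Then $\E Q^{b,K}P=I(P)$ and
\[
\E|Q^{b,K}P-I(P)|^2\le Cd^{-b}\|P\|_2^2 .
\]
The error is zero if $P$ is odd or has degree at most $2b$.
\item[(b)] For every $g$, $\E|Q^{b,K}g|^2\le C\|g\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from the construction. Let $\Theta$ be uniform on the
unit sphere, and put $S\varphi=\sum_k\lambda_k\varphi(O\theta_k)$. For a homogeneous
polynomial $P$ of degree $2b$, \eqref{eq:exact} gives
$SP=I(P)/\E|X|^{2b}=\E P(\Theta)$. On the sphere, every even polynomial of degree at
most $2b$ agrees with such a $P$. By symmetry, $S$ is also exact for odd functions.
If $d=1$, then $S$ is exact for all functions.

Let $d\ge2$, and let $\varphi_j$ be the spherical harmonic components of a polynomial
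$\varphi$. Then $\E S\varphi=\E\varphi(\Theta)$, and the addition theorem \cite{AH}
gives
\begin{equation}\label{eq:var}
\operatorname{Var}(S\varphi)=\sum_{j>2b}\E\varphi_j(\Theta)^2
\sum_{k,k'}\lambda_k\lambda_{k'}G_j(\theta_k\cdot\theta_{k'}).
\end{equation}
Here $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$, and the degrees
$1\le j\le2b$ are absent by exactness. Laplace's representation \cite{AH} states that
$G_j(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform
unit vector in $\R^{d-1}$. The expression in parentheses has modulus at most one.
Hence, for $j\ge2b$,
\[
|G_j(t)|\le\E(t^2+\xi^2)^b\le C(t^{2b}+d^{-b}).
\]
For every unit vector $\theta$, the first identity in \eqref{eq:exact} yields
\[
\sum_{k'}|\lambda_{k'}|(\theta\cdot\theta_{k'})^{2b}
=\sum_{\nu=1}^b|c_\nu|\frac{\E(\theta\cdot Y_\nu)^{2b}}{\E|X|^{2b}}\le Cd^{-b}.
\]
The last step uses Hoeffding's inequality for the independent bounded components of
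$Y_\nu$. The double sum in \eqref{eq:var} is therefore at most $Cd^{-b}$, and
$\operatorname{Var}(S\varphi)\le Cd^{-b}\,\E\varphi(\Theta)^2$.

If $\deg P\le K$, the radial rule is exact for $P$ along each ray. Thus
$Q^{b,K}P=S\bar P$, where $\bar P(\theta)=\E P(|X|\theta)$. We have
$\E\bar P(\Theta)=I(P)$ and $\E\bar P(\Theta)^2\le\|P\|_2^2$. Also
$\deg\bar P\le\deg P$, and $\bar P$ is odd if $P$ is. This proves (a).

For (b), the Cauchy--Schwarz inequality gives
\[
\E|Q^{b,K}g|^2\le C\int_{\sqrt d}^{\sqrt d+K+1}\E g(\rho\Theta)^2\,d\rho .
\]
It remains to bound the density of $|X|$ from below on this interval. Its maximum is
attained at $\sqrt{d-1}$, and is at least $3/16$ because $\operatorname{Var}|X|\le1$.
To the right of the maximum, its logarithmic derivative is
$(d-1)/\rho-\rho\ge-2(\rho-\sqrt{d-1})$. So the density is at least
$\frac3{16}e^{-(K+2)^2}$ on the interval.
\end{proof}

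\subsection{The optimal error of Laplace importance sampling}

\begin{theorem}\label{thm:sharp}
Fix an integer $q\ge0$ and $\delta,B>0$. Let $n\ge Cd^{2+\delta}$ and $N\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $N\le n^B$, and that $q=0$ or $N\ge Cd^{3q}$. There is a rule
with $N$ nodes and weights $|w_k|\le C/N$ such that
\[
e(Q)\le C(d^2/n)^{q+1}N^{-1/2}.
\]
\item[(b)] Suppose that $N\le cd^{3q+3}$. Every rule with $N$ nodes satisfies
\[
e(Q)\ge c(d^2/n)^{q+1}N^{-1/2}.
\]
\end{enumerate}
In particular, $\inf_Qe(Q)\asymp(d^2/n)^{q+1}N^{-1/2}$ for
$Cd^{3q}\le N\le cd^{3q+3}$.
\end{theorem}

\begin{proof}[Proof of (a)]
Apply Lemma~\ref{lem:exp} with $m=0$ and $A=q+1+B/2$. Then
$n^{-A}\le\eta^{q+1}N^{-1/2}$.

Let $q=0$. For $N=1$ use $f_V(0)=1$, whose error is $O(\eta)$. For $N\ge2$, average
$f_0$ over $\lfloor N/2\rfloor$ independent antithetic pairs $\pm X$, as in
\cite{DK}. Terms of odd order cancel. By \eqref{eq:terms}, those of even order have
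norm at most $C\eta$. The remainder and the bias contribute $Cn^{-A}$.

Let $q\ge1$, $b=3q$ and $K=J(J+2)$. Apply to $f_0$ the average of as many independent
copies of $Q^{b,K}$ as $N$ nodes allow. Their number is at least $cN/d^b$, so the
weights are $O(1/N)$. By \eqref{eq:terms} and Lemma~\ref{lem:rule}(a), all terms of
odd order and all terms of order at most $2q$ are integrated exactly. Each other term
has order at least $2q+2$, and so has norm at most $C\eta^{q+1}$. It is estimated
without bias, with variance at most
\[
C\eta^{2q+2}d^{-b}\cdot d^b/N=C\eta^{2q+2}/N .
\]
By Lemma~\ref{lem:rule}(b), the remainder and the bias again contribute $Cn^{-A}$.
\end{proof}

The lower bounds use random cubic perturbations of the Gaussian potential. Fix a
smooth radial function $\chi$ with values in $[0,1]$ and a profile independent of
$d$, equal to one for $|y|\le1$ and to zero for $|y|\ge2$. For a cubic form $P$, put
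\[
\|P\|_*=\max_{|x|\le1}|P(x)|,\qquad R_P(x)=n^{-1/2}\chi(x/\sqrt n)P(x).
\]
Then $|R_P(x)|\le2\|P\|_*|x|^2$ and $\|\nabla^2R_P\|\le C\|P\|_*$. Hence there is a
constant $c_0\in(0,1/16]$ such that, whenever $\|P\|_*\le c_0$,
\begin{equation}\label{eq:hard}
V=\tfrac12|x|^2+R_P\in\V(d,n),\qquad \tfrac12I_d\preceq\nabla^2V\preceq\tfrac32I_d,
\qquad f_V=e^{-R_P}.
\end{equation}
Fix an integer $s\ge1$ and a block of $\lfloor d/s\rfloor\ge3$ coordinates. Let $S$
run over its $D\asymp d^3$ subsets of size three. For $t\in\R^D$, put
$P_t(x)=\sum_St_Sx^S$, where $x^S=\prod_{j\in S}x_j$. Call $t$ \emph{admissible} if
$\|P_t\|_*\le c_0/(2s)$.

On the unit ball,
$\sum_S(x^S-y^S)^2\le|x^{\otimes3}-y^{\otimes3}|^2\le9|x-y|^2$. The
Sudakov--Fernique inequality therefore gives
\begin{equation}\label{eq:norm}
\E\|P_t\|_*\le3\sigma\sqrt d\qquad\text{for }t\sim N(0,\sigma^2I_D).
\end{equation}
We take $\sigma=c_0/(240s\sqrt d)$, so that $\sigma^2D/n\asymp\eta$. By Markov's
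inequality, any random $t$ with $\E\|P_t\|_*\le4\sigma\sqrt d$ is admissible with
probability at least $29/30$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Put $s=q+1$. Since $1\le N\le cd^{3s}$ with $c$ small, $d$ is large. Take $s$
disjoint blocks and independent vectors $t_1,\dots,t_s\sim N(0,\sigma^2I_D)$, one for
each block. Write $t=(t_1,\dots,t_s)$ and let $R_i$ be the perturbation $R_P$ defined
by $t_i$ on block $i$. Put
\[
h_t^\circ=\prod_{i=1}^s\sinh R_i,\qquad
h_t=h_t^\circ\,\mathbf 1\{t_1,\dots,t_s\text{ are admissible}\}.
\]
Expand each hyperbolic sine into exponentials. By \eqref{eq:hard}, for any $t$ and
$t'$ the product $h_th_{t'}$ is a linear combination of functions $f_V$ with
$V\in\V(d,n)$. The moduli of the coefficients sum to at most one. Since $Q$ is
linear,
\begin{equation}\label{eq:products}
\big(\E_Q|Q(h_th_{t'})-I(h_th_{t'})|^2\big)^{1/2}\le e(Q).
\end{equation}
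This includes the case $t=t'$.

From now on let $t'$ be an independent copy of $t$. Fix a realization of $Q$. Let
$\Gamma$ be the positive semidefinite matrix with entries $\E_th_t(x_k)h_t(x_{k'})$.
Put $W=\operatorname{diag}(w_k)$ and $M=\Gamma^{1/2}W\Gamma^{1/2}$. Then $M$ is a
symmetric $N\times N$ matrix with
\[
\tr M=\E_tQ(h_t^2),\qquad \tr M^2=\E_{t,t'}\big(Q(h_th_{t'})\big)^2 .
\]
The inequality $(\tr M)^2\le N\tr M^2$ holds whatever the signs of the weights. This
is Vyb\'\i ral's inequality. Define
\[
\mu_1=\E_tI(h_t^2),\qquad \mu_2=\big(\E_{t,t'}I(h_th_{t'})^2\big)^{1/2}.
\]
Taking mean squares over $Q$ and using \eqref{eq:products} on both sides, we obtain
\begin{equation}\label{eq:schur}
\mu_1-e(Q)\le\sqrt N\,\big(\mu_2+e(Q)\big).
\end{equation}

To bound $\mu_1$ from below, use $|\sinh u|\ge|u|$. On $\ball$ we have
$R_i=n^{-1/2}P_{t_i}$. The blocks are disjoint and the monomials $x^S$ are
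orthonormal, so $I(\prod_iP_{t_i}^2)=\prod_i|t_i|^2$. For admissible $t_i$, the part
of this integral outside $\ball$ is negligible by \eqref{eq:tail}. By the
Cauchy--Schwarz inequality, inadmissible vectors contribute at most
$\sigma^2D\sqrt{3/30}$ to $\E|t_i|^2=\sigma^2D$. Hence
\[
\mu_1\ge\big(\sigma^2D/(2n)\big)^s-\text{negligible}\ge c\eta^s .
\]

To bound $\mu_2$ from above, note that $|h_t(x)|\le e^{|x|^2/8}$. The part of
$I(h_th_{t'})$ outside $\ball$ is thus at most $2^de^{-\Lambda^2d/8}$, which is
negligible. For the part inside $\ball$, dropping the admissibility indicators can
only increase the mean square. With an independent copy $X'$ of $X$, Fubini's theorem
gives
\[
\E_{t,t'}I(\mathbf 1_\ball h_t^\circ h_{t'}^\circ)^2
=\E\big[\mathbf 1_\ball(X)\mathbf 1_\ball(X')\,\Gamma^\circ(X,X')^2\big],\qquad
\Gamma^\circ(x,x')=\E_th^\circ_t(x)h^\circ_t(x').
\]
On $\ball$, the $R_i$ are independent centered Gaussian fields with covariances
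$k_i(x,x')=\sigma^2n^{-1}\sum_Sx^Sx'^S$, where $S$ runs over block $i$. Therefore
\[
\Gamma^\circ(x,x')=\prod_{i=1}^se^{(k_i(x,x)+k_i(x',x'))/2}\sinh k_i(x,x').
\]
On $\ball$ we also have $k_i(x,x)\le\sigma^2|x|^6/n\le C\eta\Lambda^6\le1$, so
$|\Gamma^\circ|\le C\prod_i|k_i|$. Finally,
$\E\prod_ik_i(X,X')^2=(\sigma^4D/n^2)^s$. It follows that
\[
\mu_2\le C\eta^sd^{-3s/2}.
\]
If $N\le cd^{3s}$, then $\sqrt N\mu_2\le\mu_1/2$. Now \eqref{eq:schur} gives
$e(Q)\ge\mu_1/(4\sqrt N)\ge c\eta^sN^{-1/2}$.
\end{proof}

\begin{remark}
The lower bound uses only strongly convex potentials with condition number at most
three, and it puts no restriction on the weights. The theorem does not determine the
order of the error in the transition ranges $cd^{3q}<N<Cd^{3q}$, $q\ge1$.
\end{remark}

\subsection{A necessary and sufficient condition}
For $q=0$, the lower bound extends to all algorithms.

\begin{proposition}\label{prop:all}
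Assume \eqref{eq:regime} and $1\le N\le cd^3$. Every algorithm with $N$ queries has
error at least $c(d^2/n)N^{-1/2}$.
\end{proposition}

\begin{proof}
Take $s=1$. Again $d$ is large, and we may assume $N\le D/2$. Put
$V_t=|x|^2/2+R_{P_t}$. The function $\mathcal Z(t)=Z(V_t)=I(e^{-R_{P_t}})$ is convex
on $\R^D$. For admissible $t$, the last statement of Lemma~\ref{lem:exp} gives
\begin{equation}\label{eq:Zt}
\mathcal Z(t)=1+|t|^2/(2n)+O(\eta^2).
\end{equation}

Fix the random seed of the algorithm. If the answers are inconsistent with
$\V(d,n)$, let it stop and return zero. Each answer is a known affine function of
$t$. By orthogonalizing, and adding queries if necessary, we may assume that the
algorithm observes $\xi_k=a_k\cdot t$ for $k\le N$, where the $a_k\in\R^D$ are
orthonormal and chosen adaptively. Put $t_\xi=\sum_k\xi_ka_k$, and let $\Pi_\xi$ be
the projection onto the orthogonal complement of the $a_k$.

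Let $\theta=1/(10\sqrt N)$, $\sigma_0=\sigma$ and $\sigma_1=(1+\theta)\sigma$. Suppose
that $t\sim N(0,\sigma_j^2I_D)$. Successive conditioning shows that
$\xi\sim N(0,\sigma_j^2I_N)$, and that given $\xi$ the vector $t$ is distributed as
$t_\xi+\sigma_j\Pi_\xi G$ with $G$ standard normal. The Kullback--Leibler divergence
from the first law of $\xi$ to the second is
\[
N\big(\log(1+\theta)+\tfrac12(1+\theta)^{-2}-\tfrac12\big)\le N\theta^2=1/100 .
\]
By Pinsker's inequality, the two answer vectors can be coupled so that they agree
with probability at least $0.9$. Using the same independent $G$ for both, we obtain
vectors $t^0$ and $t^1$ with the two prior laws.

Let $\xi$ denote the answers for $t^0$. Since $t_\xi=\E(t^0\mid\xi)$, Jensen's
inequality and \eqref{eq:norm} show that each of $t^0,t^1,t_\xi$ is admissible with
probability at least $29/30$. The variable $(|t^0|^2-|t_\xi|^2)/\sigma^2$ is
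chi-squared with $D-N\ge D/2$ degrees of freedom. It exceeds $D/4$ with probability
at least $0.9$. All these events hold together with probability at least $0.7$. In
that case $t^1-t^0=\theta(t^0-t_\xi)$, so convexity and \eqref{eq:Zt} give
\[
\mathcal Z(t^1)-\mathcal Z(t^0)\ge\theta\big(\mathcal Z(t^0)-\mathcal Z(t_\xi)\big)
\ge\theta\Big(\frac{\sigma^2D}{8n}-C\eta^2\Big)\ge c\eta N^{-1/2}.
\]
The algorithm returns the same number for $t^0$ and $t^1$. So the sum of its two
squared errors is at least $c\eta^2/N$ on this event. Averaging over the coupling and
the seed proves the claim.
\end{proof}

\begin{theorem}\label{thm:iff}
Fix $r>1/2$ and $B\ge3$, and let $\mathcal S$ be any set of pairs $(d,n)$ with
$d,n\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\inf_{(d,n)\in\mathcal S}\,n/d^{3r+1/2}>0$.
\item[(ii)] There is $C'$ such that, for all $(d,n)\in\mathcal S$ and
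$1\le N\le(dn)^B$, LapIS with some $N$-node quadrature rule has error at most
$C'N^{-r}$ on $\V(d,n)$.
\item[(iii)] There is $C'$ such that, for all $(d,n)\in\mathcal S$ and
$1\le N\le(dn)^B$, some algorithm with $N$ queries has error at most $C'N^{-r}$ on
$\V(d,n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $2+\delta<3r+1/2$. In this proof the constants may depend on
the infimum in (i).

Assume (i). If $n$ is bounded, then so are $d$, $N$ and $Z(V)$, and the zero rule
suffices. For large $n$, condition \eqref{eq:regime} holds, $N\le n^{2B}$, and
\[
\eta\le Cd^{-3(r-1/2)},\qquad \eta\le n^{-\delta'},\qquad\delta'=\delta/(2+\delta).
\]
Fix $q_*$ with $(q_*+1)\delta'\ge2B(r-1/2)$. Let $q$ be the largest integer in
$[0,q_*]$ for which Theorem~\ref{thm:sharp}(a) applies to $N$. If $q<q_*$, then
$N\le Cd^{3q+3}$, and the first bound on $\eta$ gives $\eta^{q+1}\le CN^{1/2-r}$. If
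$q=q_*$, the second bound gives the same inequality. This proves (ii).

A quadrature rule is an algorithm, so (ii) implies (iii).

Assume (iii). Since $n\ge1$, we need only consider large $d$. Put
$n'=\max(n,Cd^{2+\delta})$ and $N=\lfloor cd^3\rfloor$. As
$\V(d,n')\subset\V(d,n)$, Proposition~\ref{prop:all} gives
$c(d^2/n')N^{-1/2}\le C'N^{-r}$. Hence $n'\ge cd^{3r+1/2}/C'$. For large $d$ this
exceeds $Cd^{2+\delta}$, so $n'=n$. This proves (i).
\end{proof}

\subsection{Randomly shifted lattice rules}\label{sec:equal}
We now return to the equal-weight rules of \cite{KDSWW,ZWW}. The only change to the
rule is that one uniform random permutation is applied to the coordinates of all
nodes. This amounts to ordering the columns of $L$ at random.

\begin{theorem}\label{thm:cbc}
Fix $1/2<r<\alpha<1$ and $\delta,B>0$. Let $n\ge Cd^{2+\delta}$, and let $N\le n^B$ be
prime. Construct $z$ as in Lemma~\ref{lem:cbc} with $\gamma=d^{-2r}$. Let $Q$ be the
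corresponding randomly shifted and randomly permuted lattice rule. Then
\[
\sup_{V\in\V(d,n)}\big(\E|Qf_m-Z(V)|^2\big)^{1/2}\le CN^{-r}
\]
holds for $m=0$ if $n\ge d^{6r-1}$, and for $m=1$ if $n\ge d^{4r-1/2}$.
\end{theorem}

\begin{proof}
We first show that a polynomial $P$ of degree at most a fixed $k$ satisfies
\begin{equation}\label{eq:polylattice}
\big(\E|QP-I(P)|^2\big)^{1/2}\le Cd^{k(r-1/2)}N^{-r}\|P\|_2 .
\end{equation}
Let $\varphi$ be a Hermite polynomial of degree between $1$ and $k$, composed with
$\Phi^{-1}$. It has mean zero. With $t=\min(u,1-u)$, we have
$|\varphi(u)|\le Ct^{\alpha-1}$ and $|\varphi'(u)|\le Ct^{\alpha-2}$. Separate the
set $t<1/(2|h|)$ and integrate by parts on the rest. This shows that the $h$th
Fourier coefficient of $\varphi$ is $O(|h|^{-\alpha})$.

Write $P=\sum_{|U|\le k}P_U$, where $P_U$ collects the Hermite products that involve
exactly the coordinates in $U$. Each $P_U$ contains boundedly many products. So if
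$h$ has support $U$, then
\[
|\hat P(h)|^2\le C\|P_U\|_2^2\prod_{j\in U}|h_j|^{-2\alpha}.
\]
After the random permutation, the mean of $\|P_U\|_2^2$ is at most
\[
\binom d{|U|}^{-1}\|P\|_2^2\le Cd^{k(2r-1)}\gamma^{|U|}\|P\|_2^2 .
\]
Insert these bounds in \eqref{eq:parseval} and apply Lemma~\ref{lem:cbc} with
$\lambda=1/(2r)$. Since $\gamma^\lambda=1/d$, the right side of that lemma is at most
$CN^{-2r}$. This proves \eqref{eq:polylattice}.

Now apply Lemma~\ref{lem:exp} with $A=Br$. By \eqref{eq:polylattice}, the RMSE for a
term $H_{j_1}\cdots H_{j_l}$ is at most
\[
CN^{-r}\prod_{i=1}^l\sqrt d\,\eps^{j_i}d^{(j_i+2)(r-1/2)}
=CN^{-r}\prod_{i=1}^ld^{2r-1/2}\Big(\frac{d^r}{\sqrt n}\Big)^{j_i}.
\]
We have $d^r\le\sqrt n$ and $j_i\ge m+1$. Under the stated conditions on $n$, each
factor is therefore at most one. Every node is standard normal, so
$\E|Qg|^2\le\|g\|_2^2$. The remainder and the bias thus contribute at most
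$Cn^{-A}\le CN^{-r}$.
\end{proof}

\begin{remark}
By \eqref{eq:tail}, the probability that any node falls outside $\ball$ is
negligible. The untruncated LapIS estimator therefore has error $O(N^{-r})$ in
probability under the conditions for $m=0$, even if its variance is infinite. The
eigenvalue condition of \cite{ZWW} concerns a different limit, in which $N\to\infty$
for a fixed integrand.
\end{remark}

\begin{remark}
The map $\psi_1$ needs $O(d^3)$ third derivatives, which are not counted in
Theorem~\ref{thm:cbc}. For $N\ge Cd^3$ they fit within the budget, and for smaller
$N$ antithetic MC can be used. Since $4r-1/2<3r+1/2$ for $r<1$, equal-weight
estimators then attain the threshold of Theorem~\ref{thm:iff}.
\end{remark}

\section{Examples}\label{sec:ex}
Both models of \cite{ZWW} have the form
\begin{equation}\label{eq:model}
F(\omega)=\sum_ig_i(a_i\cdot\omega)-\tfrac12\omega^T\Sigma^{-1}\omega,\qquad
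g_i''\le0,\qquad |g_i^{(k)}|\le K_k|g_i''|\quad(k\ge3).
\end{equation}
For such models, $n$ can be read off from the Laplace covariance. The argument is the
usual one for generalized self-concordant functions \cite{Bach}.

\begin{proposition}\label{prop:model}
Assume \eqref{eq:model}, and let $1\le n\le1/\max_ia_i^T\Sigma_\star a_i$. Then the
potential \eqref{eq:V} lies in $\V(d,n)$, with $M_k=K_ke^{K_3}$ and
$a=\min(1/4,e^{-K_3}/2)$.
\end{proposition}

\begin{proof}
Put $b_i=L^Ta_i$ and $\kappa_i=|g_i''(a_i\cdot\omega_\star)|$. Then
$|b_i|\le n^{-1/2}$ and $\sum_i\kappa_ib_ib_i^T\preceq I_d$. For $|x|\le\sqrt n$ we
have $|b_i\cdot x|\le1$. By Gr\"onwall's inequality,
$|g_i''(a_i\cdot\omega_\star+b_i\cdot x)|$ lies between $e^{-K_3}\kappa_i$ and
$e^{K_3}\kappa_i$. For a unit vector $u$ and $k\ge3$, it follows that
\[
|\nabla^kV(x)[u,\dots,u]|\le K_ke^{K_3}\sum_i\kappa_i|b_i\cdot u|^k
\le K_ke^{K_3}n^{1-k/2}.
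\]
Also $\nabla^2V\succeq e^{-K_3}I_d$ on this ball, so $V(x)\ge e^{-K_3}|x|^2/2$ there.
Convexity along rays gives Assumption~\ref{as:growth}.
\end{proof}

The resulting conditions are sufficient. Our lower bounds concern the whole class,
and a particular model may be easier.

\subsection{Generalized linear mixed model}
In the Poisson time series model, $a_j$ is the $j$th coordinate vector and
$g_j(t)=y_j(t+\beta)-e^{t+\beta}$. Thus $K_k=1$. Let $\mu_j=e^{\beta+\omega_{\star j}}$
be the fitted counts. Then
\[
\Sigma_\star=(\operatorname{diag}(\mu_j)+\Sigma^{-1})^{-1}
\preceq\operatorname{diag}(1/\mu_j),
\]
so we may take $n=\min_j\mu_j$ when this is at least one. If
$\min_j\mu_j\ge Cd^{3r+1/2}$, the rules of Theorem~\ref{thm:sharp} compute the
likelihood with relative RMSE at most $CN^{-r}$ for all $N\le n^B$. The constant does
not depend on the length of the series, the data or $\Sigma$.

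The condition in \cite{ZWW} requires $2\lambda_{\max}(\Sigma_\star)\max_j\mu_j<1$.
Since $\lambda_{\max}(\Sigma_\star)\ge1/(\max_j\mu_j+\lambda_{\min}(\Sigma^{-1}))$, it
fails as soon as $\max_j\mu_j\ge\lambda_{\min}(\Sigma^{-1})$. Our results thus apply
to large counts, which that condition excludes.

\subsection{Rendleman--Bartter model}
Up to a known factor, the bond price is
$\E\prod_{k=1}^d(1+r_0e^{-k\sigma^2/2+\sigma B_k})^{-1}$, where $B$ is a Brownian
motion and $\sigma$ is the volatility. This has the form \eqref{eq:model} with
\[
\Sigma=I_d,\qquad a_k\cdot\omega=\sigma B_k,\qquad
g_k(t)=-\log(1+r_0e^{t-k\sigma^2/2}).
\]
Each higher derivative of $g_k$ is $g_k''$ times a fixed polynomial in a logistic
function, so the bounds in \eqref{eq:model} hold with absolute constants. Since
$\Sigma_\star\preceq I_d$ and $|a_k|^2=\sigma^2k$, we may take $n=1/(\sigma^2d)$ when
this is at least one. The dimension-independent rate $N^{-r}$, for $N\le n^B$,
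follows when $\sigma^2\le cd^{-3r-3/2}$. This holds for the standard, Brownian bridge
and principal component constructions alike.

\section{Conclusion}\label{sec:con}
Concentration of the integrand can replace decreasing importance of the variables as
the source of dimension-independent convergence rates. For the class $\V(d,n)$ and
polynomial budgets, the rate $N^{-r}$ with $r>1/2$ is available exactly when
$n\gtrsim d^{3r+1/2}$. LapIS with a fixed randomized rule reaches this threshold, and
adaptivity does not lower it. The optimal rules constructed here have some negative
weights, and their constants grow with $q$. We do not know whether equal weights can
reach the threshold without a correction of the proposal. For $1/2<r<1$, the exponent
for that problem lies between $3r+1/2$ and $6r-1$.

\section{Appendix}
We prove Lemma~\ref{lem:exp}. Call a polynomial map $u$ on $\R^d$, with scalar,
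vector or matrix values, \emph{controlled} if its degree and its maximum norm on the
unit ball are bounded by constants. Matrices carry the spectral norm. Restriction to
lines shows that the homogeneous parts of $u$ are controlled, and polarization bounds
the associated multilinear forms. Hence $|u(w)|\le C(1+|w|)^{\deg u}$. Derivatives,
products and normalized traces $d^{-1}\tr$ of controlled maps are controlled. For a
controlled scalar $u$, the Gaussian Poincar\'e inequality and hypercontractivity give
\begin{equation}\label{eq:poincare}
|\E u(X/\sqrt d)|\le C,\qquad
\big(\E|u(X/\sqrt d)-\E u(X/\sqrt d)|^p\big)^{1/p}\le C_pd^{-1/2}.
\end{equation}

Write $w=x/\sqrt d$, $v(y)=V(\sqrt n\,y)/n$ and $u(w)=\nabla^3v(0)[w,w,w]/6$. Put
$\phi=0$ if $m=0$, and $\phi=\frac13\nabla(u+d^{-1}\Delta u)$ if $m=1$. Then $\phi$ is
controlled, even and of degree at most two, and
$\psi_m(x)=\sqrt d\,(w-\eps\phi(w))$.

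\medskip\noindent\emph{Truncation.} For $|w|\le\Lambda$ we have
$\eps\|D\phi(w)\|\le1/2$ and $\eps|\phi(w)|\le\Lambda/2$. Thus $\psi_m$ is injective
on $\ball$, with positive Jacobian. By the contraction principle, its image contains
the ball of radius $\Lambda\sqrt d/2$. Changing variables gives
\[
0\le Z(V)-I(f_m)\le(2\pi)^{-d/2}\int_{|x|>\Lambda\sqrt d/2}e^{-V(x)}dx .
\]
On this region, Assumption~\ref{as:growth} yields
\[
V(x)\ge a\Lambda\sqrt d\,|x|/2\ge a\Lambda^2d/8+a\Lambda\sqrt d\,|x|/4 .
\]
The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
$(2\pi)^{-d/2}\int e^{-\kappa|x|}dx\le(\sqrt{ed}/\kappa)^d$. For large $n$ we conclude
that $Z(V)-I(f_m)\le e^{-a\Lambda^2d/8}$, which is negligible.

\medskip\noindent\emph{The logarithm.} On $\ball$ we have $-\log f_m(x)=d\,G(\eps)$,
where
\[
G(t)=t^{-2}v(\gamma(t))-\tfrac12|w|^2-d^{-1}\log\det(I_d-tD\phi(w)),\qquad
\gamma(t)=tw-t^2\phi(w).
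\]
For $0\le t\le\eps$, the point $\gamma(t)$ lies in the unit ball, and
\[
t^{-2}v(\gamma(t))=\int_0^1(1-\theta)(v\circ\gamma)''(\theta t)\,d\theta .
\]
The chain rule and Assumption~\ref{as:smooth} give $G(0)=0$ and
$|G^{(J+1)}(t)|\le C\Lambda^C$, with $C$ depending on $J$. Hence
\[
G(\eps)=\sum_{j=1}^J\eps^ju_j(w)+O(\eps^{J+1}\Lambda^C).
\]
The coefficient $u_j$ is a fixed linear combination of $d^{-1}\tr(D\phi)^j$ and of
the expressions $\nabla^kv(0)[w,\dots,w,\phi,\dots,\phi]$ with $i$ copies of $\phi$
and $k-2+i=j$. So $u_j$ is controlled, has degree at most $j+2$, and has the parity of
$j$. The first coefficient is
\[
u_1=u-w\cdot\phi+d^{-1}\operatorname{div}\phi .
\]
For $m=1$, Euler's identity gives $w\cdot\phi=u+\Delta u/(3d)$, and
$\operatorname{div}\phi=\Delta u/3$. Thus $u_1=0$ in that case.

Let $\bar u_j=\E u_j(X/\sqrt d)$, which vanishes for odd $j$. Define
\[
H_j(x)=d\eps^j\big(u_j(x/\sqrt d)-\bar u_j\big),\qquad
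Z_0=\exp\Big(-d\sum_{j=1}^J\eps^j\bar u_j\Big).
\]
By \eqref{eq:poincare} and $d\eps^2=\eta$, these have all the stated properties. On
$\ball$,
\begin{equation}\label{eq:logexp}
f_m=Z_0e^{-H}\big(1+O(d\eps^{J+1}\Lambda^C)\big),
\end{equation}
where the error term is $O(n^{-A})$ if $J$ is large enough.

\medskip\noindent\emph{The exponential.} On $\ball$ we have
$|\nabla H|\le C\sqrt\eta\,\Lambda^C\le1$. Extend $H|_\ball$ to a $1$-Lipschitz
function on $\R^d$. Since $\|H\|_2\le C\sqrt\eta$ and $\PP(X\notin\ball)$ are small,
the extension has a median in $[-1,1]$. Gaussian concentration gives
$\|e^{|H|}\mathbf 1_\ball\|_4\le C$. Put $P=\sum_{l=0}^J(-H)^l/l!$. By Taylor's
theorem and H\"older's inequality,
\[
\|(e^{-H}-P)\mathbf 1_\ball\|_2\le\|H^{J+1}\|_4\,\|e^{|H|}\mathbf 1_\ball\|_4
\le C\eta^{(J+1)/2}.
\]
This is $O(n^{-A})$ for large $J$. Finally,
$\|P\mathbf 1_{\R^d\setminus\ball}\|_2\le\|P\|_4\,\PP(X\notin\ball)^{1/4}$ is
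negligible. Together with \eqref{eq:logexp}, these bounds give
$\|f_m-Z_0P\|_2\le Cn^{-A}$. \qed

\end{document}
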